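# Conditions for a Speed Constraint to Remain Active in Multidimensional Energy-Optimal Control of Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-form energy-optimal trajectory of an automated vehicle on a line rests on two facts. The acceleration limit can be active only at the start, and a speed limit, once reached, is held to the end. In this paper, we ask whether these facts survive when the velocity is a vector confined to a convex body $K$ and the acceleration limit is Euclidean. We consider normal problems with fixed terminal time and position, free terminal velocity, and initial velocity interior to $K$. The first fact holds for every $K$. The second depends on the shape of $K$, and we determine all planar bodies for which it holds. For a $C^3$ body of positive curvature and no acceleration limit, it holds exactly when no directrix of an osculating parabola of the boundary meets the interior of $K$. With an acceleration limit, it holds for an ellipse exactly when the ratio of the axes is at most $(2\sqrt7+\sqrt{19})/3$. In every dimension $d\ge2$, it holds for balls, and it holds for a polytope exactly when no dihedral angle is obtuse. For a Euclidean speed limit, the optimal trajectory therefore has at most three arcs.

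## 1 Introduction

### 1.1 Motivation

Constrained optimal trajectories of connected and automated vehicles (CAVs) are usually computed by joining constrained and unconstrained arcs. The main difficulty is to find the order of the arcs. For a CAV on a line with free terminal speed, Mahbub and Malikopoulos (2021) settled this order in advance. By their Lemma 4, an acceleration limit can be active only from the initial time. By their Lemma 5, an active speed limit stays active until the terminal time. We call the second property *persistence*.

A vehicle that also moves laterally, or flies, has a vector velocity. Its limits on speed, forward progress, and lateral motion form a convex set, which the designer is largely free to choose. Which of these sets are persistent?

### 1.2 Literature Review

The scalar problem is the low-level part of the coordination framework of Malikopoulos et al. (2018). Meng and Cassandras (2022) derived constrained profiles for signalized intersections. Mahbub and Malikopoulos (2021) gave a priori activation conditions and showed that enforcing one limit can activate the other. Tzortzoglou et al. (2026) completed the scalar classification. They also proved that both limits are active whenever the unconstrained solution violates both.

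In several dimensions, Beaver and Malikopoulos (2024) derived arc equations and junction conditions for differentially flat systems. Carozza et al. (2010) studied minimum-time planar motion under a Euclidean acceleration limit. Baez et al. (2024) added a Euclidean speed limit, allowing at most two constant thrusts. Kamm et al. (2026) characterized optimal motion of two robots under a separation constraint.

Lipschitz regularity under first-order state constraints goes back to Hager (1979), who assumed smooth, independent constraints. Without an acceleration limit, our optimality system is a second-order equation governed by a maximal monotone operator. Monotonicity estimates like Lemma 2 below are familiar in that theory; see Barbu (1972) and Brezis (1972).

### 1.3 Objectives and Contributions of the Paper

Our objective is to identify which parts of the scalar theory depend on the geometry of the velocity set. Under the two assumptions of Section 2 (interior initial velocity and normality), the contributions are:

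1. a necessary and sufficient condition for persistence of an arbitrary planar convex body, with or without an acceleration limit (Theorem 2), and its geometric form for smooth bodies of positive curvature (Theorem 3);
2. the answer in every dimension $d\ge2$ for balls, polytopes, and balls cut by a minimum forward speed (Theorem 4);
3. a proof, for every convex body, that saturation can occur only initially and that enforcing one limit never relieves the other (Theorems 1 and 5);
4. the list of optimal arc sequences under a Euclidean speed limit (Theorem 6).

### 1.4 Comparison With Related Work

First, the results of Mahbub and Malikopoulos (2021) and Tzortzoglou et al. (2026) are scalar, so the control vanishes on a speed-constrained arc. In several dimensions, the velocity slides along the boundary, and it can leave and return. Second, general junction conditions describe a given arc sequence, whereas we determine which sequences occur. Third, unlike Baez et al. (2024), we do not restrict the form of the control. To our knowledge, the dependence of persistence on the velocity set has not been studied before.

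### 1.5 Organization of the Paper

Section 2 states the problem. Section 3 contains the activation and persistence results. Section 4 describes the solution for a Euclidean speed limit, Section 5 gives an example, and Section 6 concludes. Two technical proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Modeling Framework

The vehicle obeys
$$\dot p=v,\qquad \dot v=u,\qquad t\in[0,T], \tag{1}$$
with $p,v,u\in\mathbb R^d$, subject to
$$v(t)\in K,\qquad |u(t)|\le U. \tag{2}$$
Here $K$ is a convex body (compact, convex, with nonempty interior), $|\cdot|$ is the Euclidean norm, and $0<U\le\infty$. The speed constraint is *active* when $v(t)\in\partial K$, and the control constraint is active when $|u(t)|=U$.

We write $N_K(z)$ for the outward normal cone at $z$, and $h_K$ for the support function. The projection of $w$ onto the ball of radius $U$ is $\operatorname{sat}w$, which is a positive multiple of $w$.

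### 2.2 Low-level Optimal Control Problem

Given $T$, $v_0$, and $D$, we consider
$$\min\int_0^T\tfrac12|u|^2dt\quad\text{subject to (1), (2), }\ p(0)=0,\ v(0)=v_0,\ p(T)=D. \tag{3}$$
A feasible problem has a unique solution, by strict convexity.

**Assumption 1.** $v_0\in\operatorname{int}K$.

**Assumption 2.** Problem (3) is feasible and normal. That is, for some $\lambda\in\mathbb R^d$, its solution minimizes
$$J_\lambda=\int_0^T\big(\tfrac12|u|^2-\lambda\cdot v\big)dt$$
subject to (1), (2), and $v(0)=v_0$.

Assumption 1 is also made by Mahbub and Malikopoulos (2021). Assumption 2 holds whenever $D$ is interior to the set of reachable positions, since the convex value function has a subgradient there. For $U=\infty$, that set is $T\operatorname{int}K$, so every feasible problem is normal.

**Definition 1.** $K$ is *$U$-persistent* if, for all $(T,v_0,D)$ satisfying Assumptions 1 and 2, the set $\{t:v(t)\in\partial K\}$ of the optimal trajectory is empty or has the form $[\tau_s,T]$.

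**Lemma 1.** *Under Assumption 1, an admissible trajectory minimizes $J_\lambda$ if and only if there is a Lipschitz function $w$ with*
$$u=\operatorname{sat}w,\qquad \dot w=-\lambda+\nu,\qquad \nu\in N_K(v)\ \text{a.e.},\qquad w(T)=0. \tag{4}$$
*In that case,*
$$n\cdot w(t)=0\ \text{ for all } t \text{ and all } n\in N_K(v(t)),\qquad |\nu|^2\le\lambda\cdot\nu\ \text{ a.e.} \tag{5}$$

**Proof.** See Appendix A. ∎

It is convenient to reverse time. The functions $x(s)=v(T-s)$ and $q(s)=-w(T-s)$ satisfy
$$x'=\operatorname{sat}q,\qquad q'=-\lambda+\nu,\qquad \nu\in N_K(x),\qquad q(0)=0. \tag{6}$$
We call a solution of (6) that stays in $K$ and has $x(T)\in\operatorname{int}K$ an *extremal*. By Lemma 1, extremals are exactly the reversed optimal velocities under Assumptions 1 and 2, with $D=\int_0^Tx\,ds$. One may picture a particle released from rest under the gravity $-\lambda$, which the boundary can pull but cannot push.

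**Remark 1.** If $(x,q)$ is an extremal for $(\lambda,U)$ and $\alpha>0$, then $(x(\alpha s),\alpha q(\alpha s))$ is one for $(\alpha^2\lambda,\alpha U)$. Thus $U$-persistence is the same property for all finite $U$. If $\lambda=0$, then $x$ is constant by (5). Otherwise, we may normalize $|\lambda|=1$.

## 3 Analysis of the Constrained Optimal Control Problem

### 3.1 Activation of the Control Constraint

Let $H(r)=\int_0^r\min\{r',U\}\,dr'$.

**Lemma 2.** *The function $|w|$ is convex and nonincreasing. There is $\tau\in[0,T]$ such that $\lambda\cdot w>0$ on $[0,\tau)$ and $w=0$ on $[\tau,T]$. Moreover,*
$$H(|w(t)|)=\lambda\cdot\big(v(T)-v(t)\big). \tag{7}$$

**Proof.** Where $w\ne0$, let $\hat w=w/|w|$ and $\lambda^\perp=\lambda-(\lambda\cdot\hat w)\hat w$. Since $\nu\cdot w=0$,
$$\frac{d|w|}{dt}=-\lambda\cdot\hat w,\qquad \frac{d^2|w|}{dt^2}=\frac{|\lambda^\perp|^2-\lambda^\perp\cdot\nu}{|w|}\quad\text{a.e.}$$
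By (5), $|\nu|^2\le\lambda^\perp\cdot\nu$, so $|\nu|\le|\lambda^\perp|$. Hence $|w|$ is convex on each component of $\{w\neq0\}$.

A positive convex function cannot vanish at both ends of an interval, and $w(T)=0$. So the only possible component has the form $[0,\tau)$, and the derivative of $|w|$ is negative there. Finally, $\frac{d}{dt}H(|w|)=-\lambda\cdot u$, which gives (7). ∎

**Theorem 1.** *Under Assumptions 1 and 2, for every $K$, the optimal $|u|$ is nonincreasing and $u(T)=0$. The control constraint is either never active or active exactly on an interval $[0,\tau_c]$ with $\tau_c<T$.*

**Proof.** Apply Lemma 2 to $|u|=\min\{|w|,U\}$. ∎

### 3.2 Conditions of Persistence in the Plane

A *bridge* of an extremal is an interval $(s_0,s_1)$ on which $x\in\operatorname{int}K$ and at both ends of which $x\in\partial K$. The next lemma holds in any dimension.

**Lemma 3.** *If an extremal is interior at time $s$ and on $\partial K$ at a later time, then $s$ lies in a bridge. Hence $K$ is $U$-persistent if and only if no extremal has a bridge. At the end $s_1$ of a bridge, $\lambda\cdot n>0$ for all nonzero $n\in N_K(x(s_1))$, and $q(s_1)$ is not a multiple of $\lambda$.*

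**Proof.** Let $s_1$ be the first contact after $s$, and let $s_0\ge0$ be minimal such that $x$ is interior on $(s_0,s_1)$. For nonzero $n\in N_K(x(s_1))$, equations (5) and (6) give
$$n\cdot q(\sigma)=(s_1-\sigma)\,\lambda\cdot n,\qquad \sigma\in[s_0,s_1].$$
Since $n\cdot x<n\cdot x(s_1)$ on $(s_0,s_1)$, we must have $\lambda\cdot n>0$. Then $q(s_0)\neq0$, so $s_0>0$ and $x(s_0)\in\partial K$. By Lemma 2, $q(s_1)\ne0$. It is orthogonal to $n$, while $\lambda$ is not. ∎

Now let $d=2$. For an orthonormal pair $(e,f)$, give each point $z$ the *depth* $y=h_K(e)-e\cdot z$ and the abscissa $\xi=f\cdot z$. Then
$$K=\{0\le y\le b,\ X_-(y)\le\xi\le X(y)\},$$
with $X_-$ convex and $X$ concave. Let $\beta$ be the smallest maximizer of $X$, and let $X'$ denote the left derivative. Define
$$G(y)=\sqrt{1+X'(y)^{-2}},\qquad 0<y<\beta .$$
Thus $G=\sec\theta$, where $\theta$ is the angle between $e$ and the outward normal at depth $y$. The function $G$ is nondecreasing and left-continuous.

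**Theorem 2.** *Let $K$ be a planar convex body. Put $k=2$ if $U=\infty$, and $k=1$ if $U<\infty$. Then $K$ is $U$-persistent if and only if the following holds for every orthonormal pair $(e,f)$:*

> **(C$_k$)** *$G$ is continuous on $(0,\beta)$, and there is $y^*\in[0,\beta]$ such that $G(y)^2/y$ is nonincreasing on $(0,y^*)$ and $G^k$ is convex on $(y^*,\beta)$.*

To prove the theorem, we parametrize extremals by depth. Take $\lambda=e$, and let $y_0$ be the depth of $x(0)$. By Lemma 2, after a possible initial rest we have $y'>0$ and $|q|=W(y)$, where
$$W(y)=H^{-1}(y-y_0)=\begin{cases}\sqrt{2(y-y_0)},& y-y_0\le U^2/2,\\ (y-y_0)/U+U/2,& y-y_0\ge U^2/2.\end{cases} \tag{8}$$
The function $W^k$ is concave. Also, $y/W^2=y_0/W^2+H(W)/W^2$, and $H(r)/r^2$ is nonincreasing. Therefore
$$W^2/y\ \text{ is nondecreasing, and strictly increasing if } y_0>0. \tag{9}$$

Let $m=f\cdot q$, which is constant on interior arcs. From $\nu\cdot q=0$, $e\cdot\nu\ge0$, and $e\cdot q\le0$, we get
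$$mm'=-(e\cdot\nu)(e\cdot q)\ge0 .$$
So $m$ does not change sign. Replacing $f$ by $-f$ if necessary, $m$ is nonnegative and nondecreasing.

The path is a graph $\xi(y)$ with slope $\Phi(m/W)$, where $\Phi(r)=r/\sqrt{1-r^2}$. Also $X'=\Phi(1/G)$. Hence, at depths in $(y_0,\beta)$, the gap $\Gamma=X-\xi$ satisfies
$$\Gamma'=\Phi(M/W)-\Phi(m/W),\qquad M:=W/G. \tag{10}$$
In words, $M(y)$ is the value of $m$ needed to follow the boundary at depth $y$.

**Lemma 4.** *If an interior arc with $m>0$ begins or ends on $\partial K$ at depth $a$, then $y_0<a<\beta$, $\Gamma(a)=0$, and $M(a)=m$.*

**Proof.** The junction time lies in $(0,T)$ and $q\ne0$ there. So $y_0<a<b$, and $\xi$ is $C^1$ near $a$. On the interior arc, $\xi$ is strictly concave, since $m$ is constant and $W$ increases.

If $\xi(a)=X_-(a)$, then $\xi$ lies above a supporting line of $X_-$, which must be its tangent at $a$. This contradicts strict concavity. Hence $\xi(a)=X(a)$. The concave function $X$ is touched from below by a $C^1$ function, so it is differentiable at $a$, with $X'(a)=\xi'(a)>0$. ∎

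The next lemma supplies the necessity part without any smoothness of $K$.

**Lemma 5.** *Let $K$ be $U$-persistent. Fix $(e,f)$ and $0<y_0<a'<\beta$, and define $M$ by (8) and (10). If $M\le M(a')$ on $(y_0,a']$, then $M$ is nondecreasing on $(y_0,a']$.*

**Proof.** See Appendix B. ∎

**Proof of Theorem 2.** *Sufficiency.* Suppose that an extremal has a bridge from depth $a$ to depth $a'$. By Remark 1 and Lemma 3, we may take $\lambda=e$ and $m>0$ on the bridge. Lemma 4 gives $M(a)=M(a')=m$. The gap is positive on $(a,a')$ and returns to zero, so by (10) there is $y\in(a,a')$ with $M(y)<m$.

By (9) and (C$_k$), the function $M^2=(W^2/y)/(G^2/y)$ is nondecreasing up to $y^*$. Hence $y>y^*$, and $M\ge m$ at both $\max\{a,y^*\}$ and $a'$. Between these two depths, $W^k-m^kG^k$ is concave, and therefore nonnegative. This gives $M(y)\ge m$, a contradiction.

*Necessity.* Fix $0<y_1<\bar y<\beta$. For each $y_0\in(0,y_1)$, use (8) with
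$$U=\infty\ \text{ if } k=2,\qquad U=\sqrt{2(y_1-y_0)}\ \text{ if }k=1.$$
By Remark 1, Lemma 5 applies to all these choices. In both cases $W\ge\sqrt{2(y-y_0)}$, with equality on $[y_0,y_1]$. Moreover, $W^k$ is differentiable at $y_1$ and affine on $[y_1,\infty)$.

The function $M$ is upper semicontinuous, so its set $S(y_0)$ of maximizers on $[y_0,\bar y]$ is nonempty. By Lemma 5, $M$ is nondecreasing up to each maximizer. In particular, $S(y_0)$ is an interval.

*Step 1: continuity.* As $y_0\uparrow y_1$, we have $M\le W(y_1)\to0$ on $[y_0,y_1]$, while $M(\bar y)$ stays bounded away from zero. So $S(y_0)\subset(y_1,\bar y]$ for $y_0$ near $y_1$. Then $M$ is nondecreasing across $y_1$, which excludes an upward jump of $G$ there. Since $y_1$ is arbitrary, $G$ is continuous.

*Step 2: a supporting profile.* Call $y_1$ *rising* if $G(y)^2/y<G(y_1)^2/y_1$ for some $y<y_1$. In that case $M(y)>M(y_1)$ for small $y_0$, which forces $S(y_0)\subset[y_0,y_1)$.

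Consider the values of $y_0$ for which $S(y_0)$ lies strictly left of $y_1$, and those for which it lies strictly right of $y_1$. These two sets are disjoint and nonempty. They are open, since $M$ is jointly continuous in $(y,y_0)$. They therefore cannot cover $(0,y_1)$. As $S(y_0)$ is an interval, $y_1\in S(y_0)$ for some $y_0\in(0,y_1)$. For this $y_0$,
$$G(y)\ge\frac{G(y_1)}{W(y_1)}\,W(y),\qquad y_0\le y\le\bar y. \tag{11}$$

*Step 3: convexity.* By (9) and (11), every point of $(y_1,\bar y]$ is rising. Let $y^*$ be the infimum of the rising points, or $\beta$ if there are none. Since $\bar y$ was arbitrary, all points of $(y^*,\beta)$ are rising. By definition, $G^2/y$ is nonincreasing on $(0,y^*)$.

Suppose that $G^k$ is not convex on $(y^*,\beta)$. Raising a chord, we find $[a,\bar y]\subset(y^*,\beta)$ and an affine function $\ell\ge G^k$ on it, with equality at an interior point $y_1$ and strict inequality at $\bar y$. By (11), a multiple $CW^k$ satisfies $CW^k\le G^k\le\ell$ near $y_1$, with equality at $y_1$. Thus $CW^k$ is tangent to $\ell$ at $y_1$. Being affine on $[y_1,\bar y]$, it equals $\ell$ there. Now (11) gives $G(\bar y)^k\ge\ell(\bar y)$, a contradiction. ∎

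**Corollary 1.** *A planar body with a corner of interior angle in $(\pi/2,\pi)$ is not $U$-persistent for any $U$.*

**Proof.** The extreme normals at the corner differ by less than $\pi/2$. Choose $e$ so that both lie on the same side of $e$, at angles in $(0,\pi/2)$. Then $G$ jumps at the corner. ∎

For smooth bodies, (C$_k$) reduces to one half-plane condition at each boundary point. At $x\in\partial K$, let $n$ be the outward unit normal, $\mathbf t$ a unit tangent, and $\rho$ the radius of curvature. Let $\rho'$ be the derivative of $\rho$ with respect to arc length in the direction $\mathbf t$. The vector $\rho'\mathbf t$ does not depend on the orientation.

**Theorem 3.** *Let $K$ be a planar convex body with $C^3$ boundary of positive curvature. Put $c=3$ if $U=\infty$, and $c=2$ if $U<\infty$. Then $K$ is $U$-persistent if and only if*
$$\Big(n-\frac{\rho'}{c}\,\mathbf t\Big)\cdot(z-x)\le\frac\rho2\qquad\text{for all } x\in\partial K,\ z\in K. \tag{12}$$
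*For an arbitrary planar convex body, (12) is necessary at each $x$ near which the boundary is $C^3$ with positive curvature.*

**Proof.** The point $x$ lies on the graph of $X$ over $(0,\beta)$ exactly when
$$e=n\cos\theta-\mathbf t\sin\theta,\qquad f=n\sin\theta+\mathbf t\cos\theta$$
for some orientation $\mathbf t$ and some $\theta\in(0,\pi/2)$. Along the boundary, $y$ and $\theta$ have arc-length derivatives $\sin\theta$ and $1/\rho$. Since $c=k+1$,
$$\frac{dG^k}{dy}=\frac{k}{\rho\cos^c\theta}.$$
It follows that
$$(G^2/y)'>0\iff \frac{y}{\cos\theta}>\frac\rho2,\qquad\quad (G^k)''\ge0\iff\rho'\le c\tan\theta. \tag{13}$$

Condition (C$_k$) gives, at every smooth point, the implication
$$(G^2/y)'>0\ \Longrightarrow\ (G^k)''\ge0. \tag{14}$$
Conversely, suppose that the whole boundary is smooth and (14) holds. On a component of $\{(G^2/y)'>0\}$, the function $G^2$ is convex, so $y(G^2)'-G^2$ is nondecreasing. The component therefore extends to $\beta$, and (C$_k$) follows.

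Define $\psi(a)=\max_{z\in K}(n-a\mathbf t)\cdot(z-x)$, so that $y/\cos\theta=\psi(\tan\theta)$. The function $\psi$ is convex and nonnegative with $\psi(0)=0$, hence nondecreasing for $a\ge0$. By (13), condition (14) is automatic if $\rho'\le0$. If $\rho'>0$, it requires $\psi(a)\le\rho/2$ for all $0<a<\rho'/c$. This is equivalent to $\psi(\rho'/c)\le\rho/2$, which is (12). ∎

**Remark 2.** Along a parabola that opens in the direction $-e$, the function $G^2$ is affine in $y$ and extends to zero at the directrix. By the formulas above, $\rho'=3\tan\theta$ on the parabola, and the directrix lies at distance $\frac12\rho\cos\theta$ from $x$. The osculating parabola of $\partial K$ at $x$ shares $n$, $\rho$, and $\rho'$ with $\partial K$. Thus, for $U=\infty$, condition (12) says that *no directrix of an osculating parabola meets the interior of $K$*.

**Corollary 2.** *An ellipse with semiaxes $r_1\ge r_2$ is always $\infty$-persistent. For $U<\infty$, it is $U$-persistent if and only if*
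$$\frac{r_1}{r_2}\le\frac{2\sqrt7+\sqrt{19}}{3}\approx3.217 .$$

**Proof.** Center the ellipse at the origin, and put $\Delta=r_1^2r_2^2$, $h=x\cdot n$, and $g=x\cdot\mathbf t$. Then $\rho=\Delta/h^3$ and $\rho'=-3g/h$. Also $h_K(\zeta)^2=\zeta^\top\Sigma\zeta$, where $\Sigma$ has eigenvalues $r_1^2,r_2^2$ and $\Sigma n=hx$. In the frame $(n,\mathbf t)$,
$$\Sigma=\begin{pmatrix}h^2&hg\\ hg&g^2+\Delta/h^2\end{pmatrix}.$$
For $\zeta=n+\frac{3g}{ch}\mathbf t$, this gives
$$x\cdot\zeta=h+\frac{3g^2}{ch},\qquad h_K(\zeta)^2=(x\cdot\zeta)^2+\frac{9g^2\Delta}{c^2h^4}.$$
Condition (12) reads $h_K(\zeta)\le x\cdot\zeta+\Delta/(2h^3)$. After squaring, it becomes
$$\Big(\frac9{c^2}-\frac3c\Big)g^2\le h^2+\frac{\Delta}{4h^2}.$$
This always holds for $c=3$. For $c=2$, we eliminate $g^2$ using the trace of $\Sigma$ and obtain
$$3(r_1^2+r_2^2)\le7h^2+4\Delta/h^2\qquad\text{for all } h\in[r_2,r_1].$$
The right side is at least $4\sqrt7\,r_1r_2$, with equality at $h^2=2r_1r_2/\sqrt7$. This value of $h$ is in range whenever $r_1/r_2\ge\sqrt7/2$. The condition is therefore $r_1/r_2+r_2/r_1\le4\sqrt7/3$, which is the stated bound. ∎

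### 3.3 Conditions of Persistence in Any Dimension

**Theorem 4.** *Let $d\ge2$ and $0<U\le\infty$.*

*(i) Every ball is $U$-persistent, and every ellipsoid is $\infty$-persistent.*

*(ii) A polytope is $U$-persistent if and only if none of its dihedral angles is obtuse.*

*(iii) For $|v_{\min}|<v_{\max}$, the body $\{v:|v|\le v_{\max},\ v_1\ge v_{\min}\}$ is $U$-persistent if and only if $v_{\min}\ge0$.*

**Proof.** (i) Center the ball at the origin. By (6),
$$(x\cdot q)'=\big(|q|\,|\operatorname{sat}q|-\lambda\cdot x\big)+\nu\cdot x. \tag{15}$$
The term in parentheses is nondecreasing by Lemma 2. On a bridge, $x\cdot q$ is therefore convex, and it vanishes at both ends by (5). Hence $x\cdot q\le0$ and $|x|$ is nonincreasing, so $x$ cannot return to the sphere.

For an ellipsoid $\{Q\le1\}$ and $U=\infty$, the function $Q(x(s))-1$ on a bridge is a quartic with positive leading coefficient. It has double roots at both ends by (5), so it cannot be negative between them.

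(ii) A polytope without obtuse dihedral angles is an orthogonal product of simplices (Coxeter, 1934). Any two of its facets are thus adjacent or opposite, so their outward normals have nonpositive inner product.

Suppose that a bridge ends at time $s_1$ on a facet with normal $n$. Let $s'$ be the last earlier time on that facet, or $0$ if there is none. Then $n\cdot q$ vanishes at $s'$ and at $s_1$. Between these times, $n\cdot\nu\le0$, so $(n\cdot q)'\le-\lambda\cdot n<0$ by Lemma 3. This is a contradiction.

Conversely, let adjacent facets have unit normals with $\gamma=n_1\cdot n_2\in(0,1)$. Place the origin in the relative interior of their common face. Near the origin, $K$ is the wedge $\{n_1\cdot z\le0,\ n_2\cdot z\le0\}$. Choose $\lambda$ and $x(0)$ with
$$\lambda\cdot n_1=1,\quad\lambda\cdot n_2=\gamma/2,\quad n_1\cdot x(0)=0,\quad n_2\cdot x(0)=-\gamma/2 .$$
Solve (6) without saturation on $[0,4]$, taking $\nu=n_1$ on $[0,1]$, $\nu=\frac\gamma2n_2$ on $[2,3]$, and $\nu=0$ elsewhere.

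Then $n_1\cdot q$ is zero on $[0,1]$ and negative afterward. The function $n_2\cdot q$ rises linearly to $\gamma/2$ at $s=1$, returns to zero at $s=2$, stays zero until $s=3$, and then becomes negative. So $x$ stays in the wedge and lies on its boundary exactly for $s\in[0,1]\cup[2,3]$. Multiplying $x,q,\lambda,\nu$ by a small constant gives an unsaturated extremal of $K$ with a bridge.

(iii) Let $v_{\min}\ge0$, and let $n$ be the outward unit normal of the flat face. Off that face, $n\cdot\nu\le0$. By the argument in (ii), no bridge ends on the flat face.

Suppose that a bridge $(s_0,s_1)$ ends on the sphere. Let $s'\le s_0$ be the last earlier time on the sphere, or $0$ if there is none. On $(s',s_0)$, the extremal lies on the flat face, since otherwise Lemma 3 would give a bridge ending on that face. There, $n\cdot q=0$ forces $\nu=(\lambda\cdot n)n$ with $\lambda\cdot n\ge0$. Thus $\nu\cdot x$ equals the nonpositive constant $-(\lambda\cdot n)v_{\min}$ on $(s',s_0)$, and it equals zero on $(s_0,s_1)$. By (15), $x\cdot q$ is convex on $[s',s_1]$. It vanishes at both ends, and we reach the same contradiction as in (i).

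If $v_{\min}<0$, a planar section through the axis has obtuse corners, so it has an extremal with a bridge by Corollary 1. Normals of this section are normals of $K$. The same curve is therefore an extremal of $K$. ∎

**Corollary 3.** *For any $U$, the planar $\ell^p$ ball is $U$-persistent if and only if $p\in\{1,2,\infty\}$.*

**Proof.** These three cases follow from Theorem 4. For other $p$, consider the boundary point near $(0,1)$ with first coordinate $\epsilon\downarrow0$. There,
$$\rho\sim\frac{\epsilon^{2-p}}{p-1},\qquad|\rho'|\sim\frac{|2-p|\,\epsilon^{1-p}}{p-1}.$$
Thus $|\rho'|\to\infty$ and $|\rho'|/\rho\to\infty$, so (12) fails for one of $z=(\pm1,0)$. ∎

### 3.4 Interdependence of Constraint Activation Cases

Let $Z=D-Tv_0$. The unconstrained solution of (3) is $u=3Z(T-t)/T^3$. Its largest acceleration is $3|Z|/T^2$, and its velocity traverses the segment from $v_0$ to $v_0+3Z/(2T)$. Define
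$$\kappa=\begin{cases}\dfrac{3}{2T},&3|Z|\le UT^2,\\[2mm] \dfrac{U}{|Z|}\Big(T-\dfrac{\delta}2\Big),\quad \delta=\sqrt{3T^2-6|Z|/U},&3|Z|>UT^2.\end{cases}$$

**Theorem 5.** *Under Assumptions 1 and 2, for every convex body $K\subset\mathbb R^d$:*

*(i) if $3|Z|\ge UT^2$, the control constraint becomes active;*

*(ii) the speed constraint becomes active if and only if $v_0+\kappa Z\notin\operatorname{int}K$.*

*Each of the two constraints, if violated by the unconstrained solution, becomes active in the optimal solution.*

**Proof.** (i) By Lemma 2, $|u(t)|\le|w(0)|(1-t/T)$. Since $Z=\int_0^T(T-t)u\,dt$, we get $|Z|\le|w(0)|T^2/3$. Hence $|w(0)|\ge U$.

(ii) By convexity and uniqueness, the speed constraint is never active exactly when the solution of the problem without it stays in $\operatorname{int}K$. Projecting the control onto the line of $Z$ shows that this relaxed problem is scalar. Also $|Z|<UT^2/2$, by Theorem 1. The relaxed control therefore points along $Z$ and has magnitude $\min\{U,\alpha(T-t)\}$ for some $\alpha\ge0$.

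If it saturates until time $T-\delta$, then $|Z|=U(T^2/2-\delta^2/6)$, and the velocity changes by $U(T-\delta/2)$. In either case, the velocity traverses the segment from $v_0$ to $v_0+\kappa Z$, which proves (ii).

In the saturated case, $\kappa\ge3/(2T)$ is equivalent to $(T-\delta)^2\ge0$. The last assertion now follows from (i) and (ii). ∎

**Remark 3.** For normal problems, the last assertion extends the joint activation result of Tzortzoglou et al. (2026, Theorem 1) from intervals to all convex bodies, persistent or not.

## 4 Analytical Solution of the Constrained Optimal Control Problem

Let $K=\{|v|\le v_{\max}\}$ and $d\ge2$. Orthogonal projection onto a two-dimensional subspace containing $v_0$ and $D$ preserves feasibility and does not increase the cost. The solution is thus planar, and we may take $\lambda$ in its plane. There are four kinds of arc.

**Case 1 (A).** *Neither constraint is active.* Then $u=w$ is affine in $t$, with slope $-\lambda$.

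**Case 2 (B).** *Only the control constraint is active.* Then $u=Uw/|w|$, with $w$ affine.

**Case 3 (C).** *Only the speed constraint is active.* Let $\varphi$ be the heading of $v$, measured from $\lambda$. The tangential component of (4) gives
$$v_{\max}\ddot\varphi=|\lambda|\sin\varphi,\qquad\dot\varphi(T)=0 .$$
This is the pendulum equation, so the vehicle follows an arc of Euler's elastica. The scalar cruising arc is the solution $\varphi\equiv0$.

**Case 4 (R).** *Both constraints are active.* Then $|\dot\varphi|=U/v_{\max}$, and the vehicle follows a circle of radius $v_{\max}^2/U$.

**Theorem 6.** *Under Assumptions 1 and 2, the optimal trajectory for a Euclidean speed limit has one of the forms*
$$\text{A},\qquad\text{B–A},\qquad\text{A–C},\qquad\text{B–A–C},\qquad\text{B–R–C},$$
*where an arc may reduce to a point. The last form has no scalar counterpart, and it occurs with all three arcs of positive length.*

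**Proof.** By Theorems 1 and 4, the two active sets, when nonempty, are $[0,\tau_c]$ and $[\tau_s,T]$. This gives the list, with the last two forms corresponding to $\tau_c\le\tau_s$ and $\tau_c>\tau_s$.

To realize the last form, take $|\lambda|=1$ and start (6) on the circle at a heading $\varphi\in(0,\pi/2)$. Sliding along the circle with $r=|q|$ means
$$r'=\sin\varphi,\qquad\varphi'=\frac{\min\{r,U\}}{v_{\max}},\qquad\nu=(\cos\varphi-r\varphi')\frac{x}{v_{\max}}.$$
Since $r\le s$, the coefficient $\cos\varphi-r\varphi'$ is positive on an initial interval that does not depend on $U$. For small $U$, $r$ exceeds $U$ within this interval. At such a time, switch to $\nu=0$. By (15), $x\cdot q$ becomes negative, so $x$ enters the interior. Stopping shortly afterward gives the required extremal. Remark 1 transfers it to any finite $U$. ∎

Theorem 5(ii) decides in closed form whether the arc C is present. When it is, $\lambda$ and the junction times must be found from the boundary conditions. These equations generally involve elliptic functions, and we do not claim a closed form for their solution.

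## 5 Numerical Example

We illustrate the loss of persistence with an exact solution. Let
$$K=\{0\le v_1\le20,\ |v_2|\le22-v_1\},$$
in m/s, which has a corner of $135^\circ$ at $(20,2)$. Take $U=4$ m/s², $T=8$ s, $v_0=(11.75,\,9.75)$ m/s, and $D=(859/6,\,61/2)$ m. The optimal control interpolates the following values linearly.

| $t$ | $v(t)$ | $u(t)$ |
|---|---|---|
| 0 | (11.75, 9.75) | (2.75, −2.25) |
| 2 | (16.25, 5.75) | (1.75, −1.75) |
| 4 | (19, 3) | (1, −1) |
| 6 | (20, 1.5) | (0, −0.5) |
| 8 | (20, 1) | (0, 0) |

Indeed, (4) holds with $\lambda=(\frac12,-\frac14)$ and with $\nu=(\frac18,\frac18)$ on $[2,4]$, $\nu=(\frac12,0)$ on $[6,8]$, and $\nu=0$ elsewhere. The speed constraint is active exactly on $[2,4]\cup[6,8]$. In between, the velocity cuts the corner through the interior of $K$. A solver that assumes persistence would miss this optimum.

## 6 Concluding Remarks

We examined which parts of the scalar activation theory extend to vector velocities. Initial saturation and the interdependence of the two limits hold for every convex velocity set. Persistence of the speed constraint depends on the shape of that set. We characterized it for all planar convex bodies, and in every dimension for balls, polytopes, and balls cut by a minimum forward speed.

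The analysis assumes a single vehicle, free terminal velocity, a Euclidean acceleration limit, and normality. A characterization of all persistent bodies for $d\ge3$ remains open, already for ellipsoids with $U<\infty$.

## Appendix

### A Proof of Lemma 1

Suppose that (4) holds, and let $(\tilde v,\tilde u)$ be admissible. The vector $\operatorname{sat}w$ minimizes $\frac12|u|^2-w\cdot u$ over $|u|\le U$. Integrating by parts,
$$J_\lambda(\tilde u)-J_\lambda(u)\ge\int_0^T\big[w\cdot(\tilde u-u)-\lambda\cdot(\tilde v-v)\big]dt=-\int_0^T\nu\cdot(\tilde v-v)\,dt\ge0 .$$

Conversely, let $u$ minimize $J_\lambda$. The admissible trajectory $v\equiv v_0$ is interior to the set of $K$-valued functions in $C([0,T];\mathbb R^d)$. The sum rule for convex subdifferentials therefore gives a vector measure $\mu$ with two properties: $\int(z-v)\cdot d\mu\le0$ for all continuous $K$-valued $z$, and $u$ minimizes $J_\lambda+\int v\cdot d\mu$ without the speed constraint.

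The first property gives $d\mu=n\,d|\mu|$, where $n(t)$ is a unit vector in $N_K(v(t))$ for $|\mu|$-almost every $t$. In particular, $\mu$ vanishes near $0$. The second property and Fubini's theorem give
$$u=\operatorname{sat}w\ \text{ a.e.},\qquad w(t)=\lambda(T-t)-\mu((t,T]).$$

If $n\in N_K(v(t))$, then $n\cdot v$ is maximal at $t$. Since $u$ is a positive multiple of $w$, we obtain:

$(*)$ There are times arbitrarily close to $t$ on the right with $n\cdot w\le0$ (if $t<T$), and on the left with $n\cdot w\ge0$ (if $t>0$).

An atom of $\mu$ at $t<T$ would make $n\cdot w$ jump upward, and an atom at $T$ would give $n\cdot w(T^-)<0$. Both contradict $(*)$. Hence $w$ is continuous, and $(*)$ together with $w(T)=0$ gives the first part of (5).

Now use the parameter $\sigma=t+|\mu|([0,t])$. Both $t$ and $w$ are Lipschitz in $\sigma$. Almost everywhere,
$$\frac{dt}{d\sigma}=\alpha\in[0,1],\qquad\frac{dw}{d\sigma}=-\alpha\lambda+(1-\alpha)n .$$
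Where $\alpha<1$, we have $n\cdot w=0$, so $(*)$ gives $n\cdot dw/d\sigma\le0$. That is, $1-\alpha\le\alpha\,\lambda\cdot n$. Thus $\alpha\ge1/(1+|\lambda|)$ almost everywhere, and $w$ is Lipschitz in $t$. Finally, $\nu=(1-\alpha)n/\alpha$ satisfies (4) and $|\nu|^2\le\lambda\cdot\nu$.

The same derivation of (5) applies to any solution of (4), with $d\mu=\nu\,dt$. ∎

### B Proof of Lemma 5

For small $\varepsilon>0$, let $v_0$ have depth $a'$ and abscissa $X(a')-\varepsilon$. This point is interior to $K$, and its abscissa exceeds $X(y_0)$.

*Choice of the horizon.* For each $T>0$, the functional $J_e$ has a unique minimizer starting from $v_0$. Let $Y(T)$ be the depth of $v(T)$. By (4) and (5), $|\dot w|\le1$. After rescaling time to $[0,1]$, conditions (4) are preserved under uniform convergence of $(v,w)$ and weak-* convergence of $\nu$. Compactness and uniqueness then show that $Y$ is continuous.

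As $T\to0$, the bound $|u|\le T$ gives $Y(T)\to a'$. For large $T$, compare with a trajectory that reaches depth zero in a fixed time and stays there. This bounds $\int_0^Ty\,dt$ independently of $T$. The depth is nonincreasing in $t$ by Lemma 2, so $Y(T)\to0$ as $T\to\infty$. Hence $Y(T)=y_0$ for some $T$. We fix the corresponding extremal.

*Use of persistence.* The abscissa of $x(T)$ exceeds that of $x(0)$. So $m\ge0$ for the given $f$, and $m_\varepsilon:=m(T)>0$. Since $m(0)=0$, the extremal meets $\partial K$. By persistence, it stays on $\partial K$ up to some depth $a_\varepsilon<a'$ and is interior afterward.

By Lemma 4, it leaves from the graph of $X$, and $M(a_\varepsilon)=m_\varepsilon$. Since $X_-<X$ on $(0,b)$, it follows this graph throughout $(y_0,a_\varepsilon]$. Thus $M=m$ is nondecreasing on that interval. For $a_\varepsilon\le y\le a'$, equation (10) gives
$$\int_y^{a'}\big[\Phi(M/W)-\Phi(m_\varepsilon/W)\big]=\varepsilon-\Gamma(y)\le\varepsilon, \tag{16}$$
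with equality at $y=a_\varepsilon$. Both terms of the integrand lie in $[0,X'(y_0)]$.

*Passage to the limit.* Along a sequence $\varepsilon\to0$, let $a_\varepsilon\to\bar a$ and $m_\varepsilon\to\bar m\le M(a')$. By left continuity, $M$ is nondecreasing and at most $\bar m$ on $(y_0,\bar a]$. If $\bar a=a'$, we are done.

Otherwise, dominated convergence in (16) gives
$$\int_y^{a'}\big[\Phi(M/W)-\Phi(\bar m/W)\big]\le0\qquad(\bar a\le y<a'),$$
with equality at $y=\bar a$. Letting $y\uparrow a'$ and using left continuity, we find $M(a')\le\bar m$. So $\bar m=M(a')$, and the integrand is nonpositive by hypothesis. Equality at $\bar a$ forces $M=\bar m$ almost everywhere on $(\bar a,a']$, and hence everywhere there by left continuity. Therefore $M$ is nondecreasing on $(y_0,a']$. ∎

## References

Baez, V. M., Zhao, H., Abdurahiman, N., Navkar, N. V., and Becker, A. T. (2024). Minimum-time planar paths with up to two constant acceleration inputs and $L_2$ velocity and acceleration constraints. arXiv:2403.04602.

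Barbu, V. (1972). A class of boundary problems for second order abstract differential equations. *J. Fac. Sci. Univ. Tokyo*, 19, 295–319.

Beaver, L. E., and Malikopoulos, A. A. (2024). Optimal control of differentially flat systems is surprisingly easy. *Automatica*, 159, 111404.

Brezis, H. (1972). Équations d'évolution du second ordre associées à des opérateurs monotones. *Israel J. Math.*, 12, 51–60.

Carozza, D., Johnson, S., and Morgan, F. (2010). Baserunner's optimal path. *Math. Intelligencer*, 32(1), 10–15.

Coxeter, H. S. M. (1934). Discrete groups generated by reflections. *Ann. of Math.*, 35, 588–621.

Hager, W. W. (1979). Lipschitz continuity for constrained processes. *SIAM J. Control Optim.*, 17, 321–338.

Kamm, J., Terpin, A., and D'Andrea, R. (2026). A complete analytical characterization of optimal collision-free motion for two robots. arXiv:2610.41558.

Mahbub, A. M. I., and Malikopoulos, A. A. (2021). Conditions to provable system-wide optimal coordination of connected and automated vehicles. *Automatica*, 131, 109751. arXiv:2005.14551.

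Malikopoulos, A. A., Cassandras, C. G., and Zhang, Y. J. (2018). A decentralized energy-optimal control framework for connected automated vehicles at signal-free intersections. *Automatica*, 93, 244–256.

Meng, X., and Cassandras, C. G. (2022). Eco-driving of autonomous vehicles for nonstop crossing of signalized intersections. *IEEE Trans. Autom. Sci. Eng.*, 19(1), 320–331.

Tzortzoglou, F. N., Beaver, L. E., and Malikopoulos, A. A. (2026). Closed-form characterization of constrained double-integrator optimal control. arXiv:2604.13007.
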